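# Inverse $M$-matrices, the cost of sparse test vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dellacherie, Martínez and San Martín proved that a nonsingular nonnegative matrix $U$ of size $n$ is an inverse $M$-matrix if $\langle (Ux-\mathbf 1)^+,x\rangle\ge0$ for all $x$. We study what remains of this conclusion when $x$ has at most $k$ nonzero coordinates, $3\le k<n$. Put $N=(n-2)/(k-2)$. We construct symmetric matrices that pass all these tests and differ from every inverse $M$-matrix by an entrywise factor of order $N/\log(2N)$, and we prove that this order is the worst possible. For $k=3$ the worst factor is asymptotic to $n/(e\log n)$. If only the diagonal may be changed, the worst factor is exactly $N$, for every $k$.

**Contents.** 1. Introduction and Main Results. 2. Proof of Theorem 1.1 and Theorem 1.3. 3. Proof of Theorem 1.2. 4. Some complements.

## 1. Introduction and Main Results

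This note measures how far the inner product test of Dellacherie, Martínez and San Martín [3] can be weakened by using only sparse vectors. Their Theorem 1.1 states that a nonsingular nonnegative matrix $U$ is a potential if
$$\langle (Ux-\mathbf 1)^+,x\rangle\ge 0 \tag{1.1}$$
for all $x\in\mathbb R^n$, and that every double potential satisfies (1.1). For the companion inequality on $U^{-1}$, their proof needs only vectors that are constant outside two coordinates. One may hope that sparse vectors suffice in (1.1), at least up to a bounded factor in the entries of $U$. We show that this happens exactly when the vectors may occupy a fixed proportion of the coordinates, and we find the order of the loss for every support size $k\ge3$.

We first fix the terminology. Inequalities between matrices or vectors are entrywise. We write $U_{AB}$ for the submatrix with rows in $A$ and columns in $B$, and $U_A=U_{AA}$.

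**Definition 1.1.** A nonsingular nonnegative matrix $U$ is an *inverse $M$-matrix* if $U^{-1}$ is nonpositive off the diagonal. It is a *potential* if in addition $U^{-1}\mathbf 1\ge0$, and a *double potential* if $U^t$ is a potential too. A matrix is *$k$-local* if all its principal submatrices of size at most $k$ are inverse $M$-matrices. The *distortion* of $U$ is
$$c(U)=\inf\{C:\ U\le V\le CU\text{ for some inverse $M$-matrix }V\}.$$

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. Throughout,
$$3\le k<n,\qquad r=k-2,\qquad N=\frac{n-2}{k-2}.$$
A nonsingular nonnegative matrix that satisfies (1.1) for all $k$-sparse $x$ is $k$-local (Proposition 4.1).

Let $D,E$ be the diagonal matrices of reciprocal row sums and reciprocal column sums of $U$. Up to a rescaling of the coordinates of $x$, the two weighted tests of [3, Theorem 1.2] are (1.1) for $DUE$ and for $UE$. Our lower bound covers the three tests at once.

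**Theorem 1.1.** *Assume that $n-2=w_1+\dots+w_L$, with positive integers $w_l$, and that*
$$1\le C<\prod_{l=1}^L\Big(\frac{w_l}{k-2}\Big)^{1/(L+1)}.$$
*Then there is a symmetric, positive definite, $k$-local matrix $U$ of size $n$, with positive entries, such that*

*(i) $U$, $UE$ and $DUE$ satisfy (1.1) for every $k$-sparse $x$;*

*(ii) no inverse $M$-matrix $V$, symmetric or not, satisfies $U\le V\le CU$.*

*In particular, as $N\to\infty$ one can take $C=(e^{-1}-o(1))N/\log N$, uniformly in $k$.*

**Example.** The obstruction already appears in size four. Every $3\times3$ principal submatrix of
$$U=\begin{pmatrix}4&2&2&1\\2&4&1&2\\2&1&4&2\\1&2&2&4\end{pmatrix}$$
is a symmetric potential, so (1.1) holds for $3$-sparse vectors. For $x=\frac13(-1,5,5,-10)^t$, however, $Ux=(2,1,1,-7)^t$ and the inner product equals $-1/3$.

The next result shows that the construction has the optimal order, logarithm included. Let $c(n,k)$ be the supremum of $c(U)$ over all $k$-local matrices of size $n$.

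**Theorem 1.2.** *(i) As $N\to\infty$, uniformly in $k$,*
$$\Big(\frac1e-o(1)\Big)\frac N{\log N}\le c(n,k)\le(\log 25+o(1))\frac N{\log N}.$$

*(ii) As $n\to\infty$, $c(n,3)\sim n/(e\log n)$.*

*The same estimates hold if $U$ and $V$ are required to be symmetric.*

We do not determine the constant in (i) for $k\ge4$. When only the diagonal is modified, the answer is exact for all $n$ and $k$.

**Theorem 1.3.** *(i) If $U$ is $k$-local of size $n$, then multiplying its diagonal by $N$ gives an inverse $M$-matrix. This matrix is a potential if all principal submatrices of $U$ of size at most $k$ are potentials.*

*(ii) If $1\le C<N$, there is a symmetric, positive definite, $k$-local $U$ of size $n$, satisfying Theorem 1.1 (i), such that no inverse $M$-matrix $V$ with $U\le V\le CU$ agrees with $U$ off the diagonal.*

In particular $1\le c(n,k)\le N$. Together with Theorem 1.2, this shows that $c(n,k)$ has order $N/\log(2N)$ in the whole range $3\le k<n$.

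The closest earlier work is that of Johnson and Smith on strict path product matrices, which are the $3$-local matrices. They showed that these need not be inverse $M$-matrices when $n\ge4$ [4]. They also showed that a positive one with unit diagonal becomes an inverse $M$-matrix after adding $(n-3)I$ [5]. This is the case $k=3$ of the first assertion of Theorem 1.3, and Zhu, Zhang and Liu [9] refined the shift in terms of the entries. We know of no earlier bounds that improve with $k$, or that allow all entries to change by a factor. The analogous local problem for positive semidefinite matrices is studied in [1] through convexity, which inverse $M$-matrices lack. The complementarity conditions of Section 3 are modelled on those of the Gaussian maximum likelihood estimator under total positivity; see Slawski and Hein [8] and [7, Proposition 2.2]. Balayage and Doob's transform, both used below, are classical tools of Potential Theory.

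## 2. Proof of Theorem 1.1 and Theorem 1.3

We use the following standard facts [2, 6]. Inverse $M$-matrices have positive diagonal. Their class is stable under taking principal submatrices and Schur complements, and under multiplication by positive diagonal matrices. Principal submatrices of potentials are potentials. In particular, a $3$-local matrix satisfies the path product inequalities
$$U_{ab}U_{bc}\le U_{ac}U_{bb}. \tag{2.1}$$

*Proof (Theorem 1.1).* Choose $\rho>r$ such that $C^{L+1}<\prod_l(w_l/\rho)$. Split the indices into layers $\Lambda_0=\{1\},\Lambda_1,\dots,\Lambda_L,\Lambda_{L+1}=\{n\}$, with $|\Lambda_l|=w_l$ for $1\le l\le L$. Join every two points in consecutive layers, and let $d$ be the graph distance. For small $\varepsilon>0$ define
$$U_{aa}=1,\qquad U_{ab}=\varepsilon^{d(a,b)}/\rho\quad(a\ne b).$$
This matrix tends to $I$ as $\varepsilon\to0$, so it is positive definite for small $\varepsilon$.

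(i) Let $|T|\le k$ and take distinct $a,b\in T$. By the Neumann series, $(U_T^{-1})_{ab}$ is the sum of
$$(-1/\rho)^t\,\varepsilon^{d(a_0,a_1)+\dots+d(a_{t-1},a_t)}$$
over all sequences $a=a_0,\dots,a_t=b$ in $T$ with consecutive terms distinct. The lowest power is $\varepsilon^{d(a,b)}$.

If $a\in\Lambda_p$ and $b\in\Lambda_q$ with $p<q$, this power comes from the sequences whose layers increase strictly. Its coefficient is
$$-\frac1\rho\prod_{p<l<q}\Big(1-\frac{|T\cap\Lambda_l|}{\rho}\Big).$$
If $a,b$ lie in the same layer, the coefficient is $-\rho^{-1}(1-m/\rho)$, where $m$ counts their common neighbours in $T$. Both coefficients are negative, because $|T\setminus\{a,b\}|\le r<\rho$. So $U$ is $k$-local for small $\varepsilon$.

The inverse $M$-matrices $U_T$, $(UE)_T$ and $(DUE)_T$ tend to $I$, hence they are double potentials for small $\varepsilon$. For $x$ supported on $T$, inequality (1.1) involves only the principal submatrix on $T$. Thus (i) follows from [3, Theorem 1.1].

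(ii) Suppose that such a $V$ exists along a sequence $\varepsilon\to0$. Let $\ell(a)$ be the layer of $a$. The matrices with entries $\varepsilon^{\ell(a)-\ell(b)}V_{ab}$ are inverse $M$-matrices, and they are bounded. A subsequence converges to a matrix $Z$ with
$$1\le Z_{aa}\le C,\qquad 1/\rho\le Z_{ab}\le C/\rho\quad\text{if }\ell(a)<\ell(b),$$
and all other entries zero. Being triangular, $Z$ is nonsingular, so it is an inverse $M$-matrix by continuity of inversion. Therefore
$$Z\operatorname{diag}(Z)^{-1}=(I-P)^{-1}=\sum_{t\ge0}P^t,$$
where $P\ge0$ and $P_{ab}=0$ unless $\ell(a)<\ell(b)$. Between consecutive layers, $P_{ab}=Z_{ab}/Z_{bb}$. Summing over the paths that meet every layer gives
$$Z_{1n}\ge Z_{nn}(P^{L+1})_{1n}\ge\frac{w_1\cdots w_L}{\rho^{L+1}C^L}. \tag{2.2}$$
Since $Z_{1n}\le C/\rho$, this contradicts the choice of $\rho$.

For the last assertion take $L=\lceil\log N\rceil$ and widths as equal as possible. Then $w_l/r\ge N/L-1$, and $(N/L-1)^{L/(L+1)}\sim N/(e\log N)$. ∎

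Both upper bounds rest on balayage onto a random small set. Let $W$ be an $(s+1)$-local matrix with unit diagonal, where $s\ge1$. For a vector $u$ and $|T|\le s+1$, put
$$\beta^T=W_T^{-1}u_T\ \text{ (extended by zero)},\qquad g^T=u-W\beta^T.$$
Then $g^T$ vanishes on $T$, and $g^\varnothing=u$. For $|T|\le s$ and $c\notin T$, block elimination gives
$$\beta^{T\cup\{c\}}_c=\frac{g^T_c}{S_{cc}},\qquad g^{T\cup\{c\}}=g^T-\frac{g^T_c}{S_{cc}}S_{\bullet c},\qquad\text{where }S=W-W_{\bullet T}W_T^{-1}W_{T\bullet}. \tag{2.3}$$
Here $0<S_{cc}\le1$. Indeed, $1/S_{cc}=M_{cc}$ for $M=W_{T\cup\{c\}}^{-1}$, and $1=\sum_bM_{cb}W_{bc}\le M_{cc}$.

**Definition 2.1.** The vector $u$ is *$s$-excessive* for $W$ if $g^T\ge0$ whenever $|T|\le s$.

If $W$ is $(s+2)$-local, its columns are $s$-excessive, because then $S\ge0$. If its principal submatrices of size at most $s+1$ are potentials, then $\mathbf 1$ is $s$-excessive, by the first identity in (2.3).

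When $|T|<s$ we always have $S\ge0$. So an $s$-excessive vector satisfies
$$\beta_c^{T\cup\{c\}}\ge g_c^T\ge0,\qquad g^{T\cup\{c\}}\le g^T\qquad(|T|<s,\ c\notin T). \tag{2.4}$$
In particular $\beta^T\ge0$ for $|T|\le s$.

**Lemma 2.1.** *Let $W$ be as above and let $u$ be $s$-excessive. Let $A,B$ be disjoint sets and $h\ge1$ an integer with $|A|+h\le s$. Given positive weights $(y_b)_{b\in B}$, let $\sigma$ be the sum of the $(|B|-h)^+$ largest ones. Then there is $\beta\ge0$, supported on $A\cup B$, such that $g=u-W\beta$ is nonnegative, vanishes on $A$, and satisfies*
$$y_bg_b\le\frac\sigma h\,\beta_b\qquad(b\in B).$$

*Proof.* If $|B|\le h$, take $\beta=\beta^{A\cup B}$. Otherwise write $y^T=\prod_{c\in T}y_c$ and set
$$Y=\sum_Ty^T,\qquad\beta=\frac1Y\sum_Ty^T\beta^{A\cup T},$$
where $T$ runs over the $h$-subsets of $B$. Only the last inequality needs proof. Fix $b\in B$ and let $R$ run over the $(h-1)$-subsets of $B\setminus\{b\}$. By (2.4),
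$$
\begin{aligned}
Yg_b=\sum_{T\not\ni b}y^Tg_b^{A\cup T}
&\le\frac1h\sum_{T\not\ni b}\sum_{c\in T}y^Tg_b^{A\cup(T\setminus\{c\})}
\le\frac\sigma h\sum_Ry^Rg_b^{A\cup R}\\
&\le\frac\sigma h\sum_Ry^R\beta_b^{A\cup R\cup\{b\}}=\frac{\sigma}{h\,y_b}\,Y\beta_b.\qquad∎
\end{aligned}
$$

**Corollary 2.2.** *Let $U$ be $(h+1)$-local with unit diagonal, let $u$ be $h$-excessive for $U$, and let $C\ge1$. If $i\notin B$ and a row vector $\alpha\ge0$ satisfies $\alpha(U_B+(C-1)I)\le U_{iB}$, then*
$$\alpha u_B\le\gamma u_i,\qquad\text{where }\gamma=\max\Big\{1,\frac{|B|}{hC}\Big\}.$$

*Proof.* Apply Lemma 2.1 with $s=h$, $A=\varnothing$ and unit weights. It gives $\beta\ge0$, supported on $B$, with $U\beta\le u$ and
$$u_B\le\big(U_B+(|B|/h-1)^+I\big)\beta_B\le\gamma\big(U_B+(C-1)I\big)\beta_B.$$
Hence $\alpha u_B\le\gamma U_{iB}\beta_B\le\gamma u_i$. ∎

*Proof (Theorem 1.3).* (i) Scaling the columns by positive numbers preserves the hypotheses and the conclusions, so we assume that $U$ has unit diagonal. Put $V=U+(N-1)I$. We show by induction on $|T|$ that $V_T$ is an inverse $M$-matrix. The case $|T|=1$ is clear.

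Fix $i\in T$, and put $B=T\setminus\{i\}$ and $\alpha=V_{iB}V_B^{-1}$. If $V_{ii}\ne\alpha V_{Bi}$, then $V_T$ is nonsingular and row $i$ of its inverse, with index $i$ listed first, is
$$\frac{(1,-\alpha)}{V_{ii}-\alpha V_{Bi}}. \tag{2.5}$$
It suffices to prove that $\alpha\ge0$ and that the denominator is positive.

Take $j\in B$ and put $R=B\setminus\{j\}$. By induction and (2.5) for $R\cup\{i\}$, the vector $\alpha'=V_{iR}V_R^{-1}$ is nonnegative. Since $|R|\le n-2=rN$, Corollary 2.2 with $h=r$, $C=N$ and $u=U_{\bullet j}$ gives $\alpha'V_{Rj}\le V_{ij}$. Therefore
$$\alpha_j=\frac{V_{ij}-\alpha'V_{Rj}}{V_{jj}-V_{jR}V_R^{-1}V_{Rj}}\ge0.$$
The corollary now applies to $\alpha$ and $u=U_{\bullet i}$, and it yields
$$\alpha V_{Bi}\le\frac{n-1}{n-2}<\frac{n-2}{n-3}\le N=V_{ii}.$$
This completes the induction.

Under the additional hypothesis, $\mathbf 1$ is $(k-1)$-excessive. Take $T=\{1,\dots,n\}$. Since $n-1\le(k-1)N$, the corollary gives $\alpha\mathbf 1\le1$. By (2.5), $V^{-1}\mathbf 1\ge0$.

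(ii) Use the construction of Theorem 1.1 with $L=1$ and $r<\rho<(n-2)/C$. If $V$ agrees with $U$ off the diagonal, then $Z_{1n}=1/\rho$. So (2.2) gives $C\ge(n-2)/\rho$, a contradiction. ∎

## 3. Proof of Theorem 1.2

We multiply the diagonal by a number $C$ of order $N/\log N$. Then we raise the other entries as far as needed, and show that this costs a factor at most exponential in $N/C$.

Let $U$ be $k$-local. After scaling its rows and columns by the same positive numbers, we may assume that its diagonal is one. Fix an even integer $C$ with $2\le C\le N$, and put
$$W=I+\frac{U-I}{C},\qquad s=rC,\qquad h=s/2.$$
Theorem 1.3, applied to the principal submatrices of size $s+2$, shows that $W$ is $(s+2)$-local.

**Definition 3.1.** A nonnegative matrix $P$, with zero diagonal and spectral radius less than one, is *admissible* if $G=(I-P)^{-1}$ satisfies
$$G_{ab}\le W_{ab}\quad\text{and}\quad(PW)_{ab}\le W_{ab}\qquad\text{whenever }P_{ab}>0.$$

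These conditions concern only the support of $P$. The main step is that they control every entry of $G$.

**Proposition 3.1.** *If $P$ is admissible, then for all $i\ne j$*
$$G_{ij}\le K\,G_{jj}W_{ij},\qquad\text{where }K=\min\{25^{\,n/s},\ e^{\,n/(eC)}\}.$$

*Proof.* Fix $j$, and put $u=W_{\bullet j}$ and $v=G_{\bullet j}/G_{jj}$. We may assume $v_i>0$. Since $v_a=(Pv)_a$ for $a\ne j$, the formula
$$Q_{ab}=P_{ab}v_b/v_a\qquad(a\ne j)$$
defines a Markov chain $(X_t)$ on $\{v>0\}$. We start it at $i$ and stop it at the time $\tau$ when it reaches $j$. Every state leads to $j$, so $\mathbb E\tau<\infty$.

Admissibility gives $P\le W$, so (2.1) shows that $u>0$ on all states. Let $\phi=u/v$. Then $\phi(j)=1$, and we have to prove that $K\phi(i)\ge1$.

Call $b$ a *successor* of $a\ne j$ if $Q_{ab}>0$. In this case, the expected number of steps into $b$ for the chain started at $a$ is
$$\mathbb E_a\sum_{t<\tau}Q_{X_tb}\le\frac{G_{ab}v_b}{v_a}\le\frac{W_{ab}v_b}{v_a}. \tag{3.1}$$

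*The first bound.* We mark states along the trajectory, starting with none marked. Whenever the current state, other than $j$, has at least $h$ unmarked successors, we mark the first $h$ of them. We repeat this at the same instant until fewer than $h$ remain.

Let $\tau_l$ be the time of the $l$-th marking, $B_l$ the set then marked, and $x_l=X_{\tau_l}$. Put $\tau_0=0$, and put $\tau_l=\tau$ if there is no $l$-th marking. These are stopping times. The sets $B_l$ are disjoint, so $\tau_l=\tau$ for $l>n/h$.

Suppose that $\tau_p\le t<\tau_{p+1}$ and $a=X_t$. Let $B$ be the set of successors of $a$ in $B_1\cup\dots\cup B_p$, and let $A$ be the set of its other successors. Then $|A|<h$. Apply Lemma 2.1 to $W$ and $u$, with weights
$$y_b=\frac{P_{ab}}{z_b},\qquad z_b=2^{\,l-p-1}\frac{W_{x_lb}}{u_{x_l}}\qquad(b\in B\cap B_l).$$
The resulting $\beta$ satisfies $W\beta\le u$ at each earlier state $x_l$, so
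$$\sum_{b\in B}z_b\beta_b\le\sum_{l=1}^p2^{\,l-p-1}\le1.$$
Since $\beta$ is supported on successors of $a$, admissibility gives $(PW\beta)_a\le(W\beta)_a\le u_a$. Writing $u=W\beta+g$, we obtain
$$\sum_{b\in A\cup B}P_{ab}u_b\le u_a+\sum_{b\in B}z_by_bg_b\le u_a+\frac1h\sum_{b\in B}y_b.$$
After division by $v_a$, this reads
$$(Q\phi)(a)-\phi(a)\le\sum_{l=1}^p2^{\,p+1-l}\phi(x_l)f_l(a),\qquad f_l(a)=\frac1h\sum_{b\in B_l}\frac{Q_{ab}\,v_{x_l}}{W_{x_lb}\,v_b}. \tag{3.2}$$

The set $B_l$ consists of $h$ successors of $x_l$. By (3.1) and the strong Markov property, on $\{\tau_l<\tau\}$ the sum $\sum_{\tau_l\le t<\tau}f_l(X_t)$ has expectation at most one, given the trajectory up to $\tau_l$. Put $m_p=\mathbb E\phi(X_{\tau_p})$. Optional stopping and (3.2) give
$$m_{p+1}-m_p=\mathbb E\sum_{\tau_p\le t<\tau_{p+1}}(Q\phi-\phi)(X_t)\le\sum_{l=1}^p2^{\,p+1-l}m_l.$$
In particular $m_1\le m_0=\phi(i)$. Since $1+2\sum_{q\ge0}(2/5)^q<5$, induction gives $m_p\le5^{p-1}\phi(i)$ for all $p\ge1$. For $p=\lfloor n/h\rfloor+1$ we have $m_p=1$. Hence $25^{n/s}\phi(i)\ge1$.

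*The second bound.* If $b\ne j$ is a successor of $a$, then $a,b,j$ are distinct, and (2.1) for $U$ gives $W_{ab}u_b\le u_a/C$. By (3.1),
$$\mathbb P_a(\text{the chain visits }b)\le\frac{\phi(a)}{C\phi(b)}. \tag{3.3}$$
If $j$ is a successor of $a$, then (3.1) gives $\phi(a)\ge1$. So the running maximum of $\log\phi(X_t)$ is nonnegative at time $\tau-1$.

For a state $b\notin\{i,j\}$, let $J_b$ be the increase of this running maximum at the first visit to $b$, with $J_b=0$ if there is no visit. Then $-\log\phi(i)\le\sum_bJ_b$.

Before visiting $b$, the chain must visit a state having $b$ as a successor. Condition on the trajectory up to the first such state $a$, and put $\xi=\log(\phi(b)/\phi(a))$. Then $J_b\le\xi^+$. By (3.3), the conditional expectation of $J_b$ is at most $\xi^+e^{-\xi}/C\le1/(eC)$. Summing over $b$ gives $-\log\phi(i)\le n/(eC)$. ∎

**Proposition 3.2.** *If $\delta=K(N+1)/C^2<1$, there is an inverse $M$-matrix $V$, symmetric when $U$ is, such that*
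$$U\le V\le\frac C{1-\delta}\,U.$$

*Proof.* We first bound $G$ for an arbitrary admissible $P$. Fix $j$, and let $B$ be the support of row $j$ of $P$. Apply Corollary 2.2 at the index $j$, with $\alpha=P_{jB}$ and the $r$-excessive vector $U_{\bullet j}$. Its hypothesis is the second admissibility condition. It gives
$$C(PW)_{jj}=P_{jB}U_{Bj}\le\max\Big\{1,\frac{n-1}{rC}\Big\}\le\frac{N+1}C.$$
By Proposition 3.1, $G_{jj}=1+(PG)_{jj}\le1+\delta G_{jj}$. Also $K=\delta C^2/(N+1)\le C$. Using Proposition 3.1 again off the diagonal, we conclude that
$$G\le U/(1-\delta)\qquad\text{for every admissible }P. \tag{3.4}$$

Now fix $0<\eta<1$. Let $\mathcal K$ be the compact convex set of matrices $P$ with zero diagonal and $\eta W_{ab}\le P_{ab}\le W_{ab}$ for $a\ne b$. If $U$ is symmetric, keep only the symmetric ones. Put $\Gamma(P)=\sum_{t\ge0}P^t$, with entries in $[0,\infty]$.

The map $\Gamma$ is continuous on $\mathcal K$. Indeed, $z\mapsto\Gamma(zP)_{ab}$ is the power series of a rational function and has nonnegative coefficients. It therefore tends to infinity at its radius of convergence, if that radius is finite, and so it is continuous from $[0,\infty)$ to $[0,\infty]$. Moreover, all elements of $\mathcal K$ have the same support. So for each $\varepsilon>0$, those near $P$ lie between $(1-\varepsilon)P$ and $(1+\varepsilon)P$.

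Define a continuous map of $\mathcal K$ into itself by replacing each off-diagonal entry $P_{ab}$ with $P_{ab}+W_{ab}-\Gamma(P)_{ab}$, truncated to the interval $[\eta W_{ab},W_{ab}]$. Brouwer's theorem gives a fixed point $P$. The inequality $\Gamma(P)_{ab}<W_{ab}$ would force $P_{ab}=W_{ab}$, which contradicts $\Gamma(P)\ge P$. Thus
$$\Gamma(P)\ge W,\qquad P_{ab}=\eta W_{ab}\ \text{ whenever $a\ne b$ and }\Gamma(P)_{ab}>W_{ab}.$$

Let $P_\eta$ be obtained from $P$ by setting the latter entries to zero. If $(P_\eta)_{ab}>0$, then
$$\Gamma(P_\eta)_{ab}\le\Gamma(P)_{ab}=W_{ab},\qquad(P_\eta W)_{ab}\le(P\,\Gamma(P))_{ab}=\Gamma(P)_{ab}=W_{ab}.$$
The spectral radius of $P_\eta$ is less than one. Otherwise $\Gamma(P_\eta)$ would be infinite throughout an irreducible block containing a positive entry of $P_\eta$. So $P_\eta$ is admissible.

By (3.4), the matrices $G_\eta=(I-P_\eta)^{-1}$ are bounded independently of $\eta$. Since $0\le P-P_\eta\le\eta W$,
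$$W\le\Gamma(P)=\sum_{q\ge0}\big(G_\eta(P-P_\eta)\big)^qG_\eta=G_\eta+O(\eta).$$
Let $\eta\to0$ along a sequence for which $P_\eta\to P_*$ and $G_\eta\to G_*$. Then $(I-P_*)G_*=I$ and $W\le G_*\le U/(1-\delta)$. So $G_*$ is an inverse $M$-matrix. As $CW\ge U$, we may take $V=CG_*$. ∎

*Proof (Theorem 1.2).* The lower bounds are given by Theorem 1.1.

(i) Fix $\lambda>\log25$ and let $C$ be the least even integer not smaller than $\lambda N/\log N$. For large $N$ we have $C\le N$. Since $n/s\le(N+2)/C$,
$$\delta\le25^{(N+2)/C}\,\frac{N+1}{C^2}=O\big(N^{(\log25)/\lambda-1}\log^2N\big),$$
which tends to zero uniformly in $k$. Proposition 3.2 gives $c(n,k)\le(\lambda+o(1))N/\log N$, and $\lambda$ can be taken arbitrarily close to $\log25$.

(ii) For $k=3$ we have $n=N+2$. With the bound $K\le e^{n/(eC)}$, the same computation works for every $\lambda>1/e$. ∎

## 4. Some complements

We first justify the passage from sparse tests to principal submatrices. Only the nonsingularity of these submatrices requires an argument. We use Theorem 3.1, Theorem 2.1 and Proposition 3.4 of [3]. Together they say that a nonnegative matrix satisfying (1.1) for all $x$ is a limit of potentials, and that it is singular only if two of its columns are proportional.

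**Proposition 4.1.** *Let $U$ be nonsingular and nonnegative, and let $k\ge3$. If (1.1) holds for every $k$-sparse $x$, then all principal submatrices of $U$ of size at most $k$ are potentials. The converse holds when $U$ is symmetric.*

*Proof.* The hypothesis says exactly that each $U_T$ with $|T|\le k$ satisfies (1.1) for all vectors. By [3, Theorem 1.1], the converse follows, and for the direct statement it suffices to show that $U_T$ is nonsingular.

These submatrices are limits of potentials, so $U$ satisfies (2.1) and $U_{ca}\le U_{aa}$ for all $a,c$. No column of $U$ vanishes, hence its diagonal is positive. If $U_T$ were singular, two of its columns $a,b$ would be proportional, giving $U_{ab}U_{ba}=U_{aa}U_{bb}$. Then, for every $c$,
$$U_{cb}\ge\frac{U_{ca}U_{ab}}{U_{aa}}\ge\frac{U_{cb}U_{ba}U_{ab}}{U_{bb}U_{aa}}=U_{cb}.$$
So columns $a,b$ of $U$ would be proportional, which is impossible. ∎

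Consequently, if a symmetric nonsingular nonnegative matrix passes the $k$-sparse tests, multiplying its diagonal by $N$ restores (1.1) for all vectors.

The conclusion of [3, Theorem 1.1] also includes the row diagonal dominance of $U^{-1}$. If we ask $V$ to have this property too, the factor $N$ still suffices, by Proposition 4.1 and Theorem 1.3. The logarithmic saving of Theorem 1.2, however, is lost.

**Proposition 4.2.** *If $1\le C<(n-1)/(k-1)$, there is a symmetric inverse $M$-matrix $U$ of size $n$ that satisfies (1.1) for every $k$-sparse $x$, and such that no potential $V$ satisfies $U\le V\le CU$.*

*Proof.* Put $m=n-1$ and $\gamma=1/(k-1)$. For $0<\varepsilon<1$ consider
$$U=\begin{pmatrix}1/\varepsilon&\gamma\mathbf 1^t\\ \gamma\mathbf 1&I_m+\varepsilon\gamma^2\mathbf 1\mathbf 1^t\end{pmatrix},\qquad U^{-1}=\begin{pmatrix}\varepsilon+m\varepsilon^2\gamma^2&-\varepsilon\gamma\mathbf 1^t\\-\varepsilon\gamma\mathbf 1&I_m\end{pmatrix}.$$
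The same formula, with $k-1$ in place of $m$, shows that the principal submatrices of size $k$ containing the first index are potentials. The others equal $I+\varepsilon\gamma^2\mathbf 1\mathbf 1^t$, which is also a potential. So $U$ passes the $k$-sparse tests.

Suppose that $V$ is a potential with $U\le V\le CU$. Let $B=\{2,\dots,n\}$ and $\mu=V_B^{-1}\mathbf 1\ge0$. By (2.5), $V_{1B}\mu\le1$, hence $\mathbf 1^t\mu\le k-1$. Therefore
$$n-1=\mathbf 1^tV_B\mu\le C(1+m\varepsilon\gamma^2)(k-1),$$
which is false for small $\varepsilon$. ∎
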